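# Sharp recovery thresholds for the concave pairwise fusion algorithm in multi-response regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Concave pairwise fusion is a standard tool for finding latent subgroups, but its usual theory shows only that the oracle estimator is one of the local minimizers of the objective. Here we study whether the ADMM algorithm used in practice finds that minimizer, for the MCP and SCAD penalties with any fixed admissible parameters. We assume Gaussian errors with covariance $\Sigma$, diverging subgroup sizes, a regular design, and an initial coefficient estimate that is not distorted by confounding. Let $\sigma^2=\|\Sigma\|_2$. With $o(\log n)$ responses, the suitably tuned algorithm converges to the oracle estimator with probability tending to one once the intercepts are $(1+\epsilon)\sigma\sqrt{8\log n}$ apart, whatever the number and relative sizes of the subgroups. No procedure can improve this constant in the worst case. When $\operatorname{tr}\Sigma\gg\sigma^2\log n$ and the subgroup proportions are bounded below, the threshold of the algorithm is instead $\sqrt{2\operatorname{tr}\Sigma}$, and below it every tuning parameter fails. The main tool is an approximate maximum principle that controls each subject along the whole trajectory.

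**Keywords:** subgroup analysis; multi-response regression; concave penalties; ADMM algorithm; exact recovery

**2020 Mathematics Subject Classification:** Primary 62H30; Secondary 62J07, 90C26

## 1 Introduction

Patients who share the same observed characteristics can still differ systematically in their outcomes. Recovering the latent subgroups behind such differences is a basic task in precision medicine and elsewhere. Mixture models [1] require the number of subgroups in advance, and convex fusion penalties [2] shrink the subgroups toward one another.

Ma and Huang [3] avoided both drawbacks. They placed a concave penalty on all pairwise differences of subject-specific intercepts and computed the fit by the alternating direction method of multipliers (ADMM). The approach has been carried to many models, including heterogeneous treatment effects [4] and, by Wu, Zhou and Zheng [5], multi-response regression. These papers prove that the oracle estimator, which knows the subgroups, is a local minimizer with high probability. This does not say which local minimizer is computed. As Stokell, Shah and Tibshirani [6] observed, the property holds at separations far too small for any method to recover the subgroups. The question that matters to a user therefore remains: when does the algorithm itself return the true subgroups?

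General optimization theory does not answer it. Results on nonconvex ADMM give convergence to some stationary point under structural conditions and a large augmentation parameter [7,8], or convergence from a neighborhood of a solution [9]. Fan, Xue and Zou [10] showed that the local linear approximation algorithm finds the oracle estimator in sparse problems, provided that the initial value already separates null from non-null coordinates. Pairwise differences lack this property near the statistical limit. There, some subjects from different subgroups start much closer together than some subjects from the same subgroup.

For Gaussian mixtures without covariates, the statistical limit is known and is attained by other methods [11–14]. For example, the recent sharp guarantee for semidefinite programming [14] covers high dimensions, and requires the smallest of the clusters to have size at least of order $n/\log n$.

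In this article we analyze the algorithm of Refs. [3,5] without modifying it. Our first result is deterministic. It gives conditions on the starting point and the design under which the iterates converge to the oracle estimator, with constants free of the sample size, the dimensions, and the number and proportions of the subgroups. We then assume Gaussian errors, diverging subgroup sizes, a regular design and an accurate initial coefficient estimate, and obtain two thresholds.

1. With $o(\log n)$ responses, the suitably tuned algorithm attains the information-theoretic threshold $\sigma\sqrt{8\log n}$, for any number of subgroups and any imbalance.
2. When $\operatorname{tr}\Sigma\gg\sigma^2\log n$ and the proportions are bounded below, its threshold is exactly $\sqrt{2\operatorname{tr}\Sigma}$.

For proportions bounded below by a known constant, one data-driven tuning rule attains both. To our knowledge, these are the first recovery thresholds for the output of this algorithm.

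Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Subgroup analysis via concave pairwise fusion

### 2.1 Model setting

We observe
$$Y=XB^*+C^*+E,\tag{1}$$
where $Y$ is an $n\times q$ response matrix. The $n\times p$ design $X$ is fixed, with centered columns and full column rank; $p=0$ is allowed. Rows of $X$, $C^*$ and $E$ are written $x_i$, $c_i^*$ and $e_i$, and $|\cdot|$ is the Euclidean norm.

There is an unknown partition $\mathcal G_1,\dots,\mathcal G_K$ of the subjects such that $c_i^*=\alpha_k$ for $i\in\mathcal G_k$, with distinct $\alpha_k$. Let $n_k$ be the size of $\mathcal G_k$, and put
$$\pi_k=n_k/n,\qquad n_{\min}=\min_k n_k,\qquad b_n=\min_{k\ne l}|\alpha_k-\alpha_l|,$$
with $b_n=\infty$ if $K=1$. All model quantities may depend on $n$.

The oracle estimator $(\widehat C,\widehat B)$ minimizes $\|Y-XB-C\|_F^2$ over all $B$ and all $C$ whose rows are constant on each subgroup. We write $\widehat c_i=\widehat\alpha_k$, $i\in\mathcal G_k$, for its intercepts and $\widehat e_i$ for its residuals.

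### 2.2 Algorithm

The fusion objective is
$$\frac12\|Y-XB-C\|_F^2+\sum_{i<j}P_\lambda(|c_i-c_j|).\tag{2}$$
The penalty is given by $P_\lambda(0)=0$ and
$$P_\lambda'(x)=\min\{\lambda,(R-x)_+/\gamma_0\},\qquad R=\gamma\lambda.$$
Here $\gamma_0=\gamma$ for the MCP [15], and $\gamma_0=\gamma-1$ for SCAD [16]. We call $R$ the *range* of the penalty.

Let $\rho>0$ be the augmentation parameter. Throughout, $\gamma$ and $\rho$ are fixed and satisfy $\gamma_0\rho>1$, the usual condition for the thresholding step to be strictly convex. With scaled multipliers $u_{ij}$, iteration $m\ge1$ is
$$(C^m,B^m)=\arg\min_{C,B}\ \frac12\|Y-XB-C\|_F^2+\frac\rho2\sum_{i<j}|c_i-c_j-\delta_{ij}^{m-1}+u_{ij}^{m-1}|^2,\tag{3}$$
$$\delta_{ij}^m=\arg\min_\delta\ \frac\rho2|\zeta_{ij}^m-\delta|^2+P_\lambda(|\delta|),\qquad u_{ij}^m=\zeta_{ij}^m-\delta_{ij}^m,\tag{4}$$
where $\zeta_{ij}^m=c_i^m-c_j^m+u_{ij}^{m-1}$. The starting point is
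$$C^0=Y-XB^0,\qquad \delta_{ij}^0=c_i^0-c_j^0,\qquad u_{ij}^0=0.$$
In Refs. [3,5], $B^0$ is the least squares estimate. We allow other choices as well.

We say that the algorithm *succeeds* if $(C^m,B^m)\to(\widehat C,\widehat B)$ as $m\to\infty$.

## 3 Theoretical properties

### 3.1 Notation and conditions

Let $S=X^{\rm T}X/n$, and let $\bar x_k$ be the mean of $x_i$ over $\mathcal G_k$. Let $Q_X$ and $Q_W$ be the projections onto the columns of $X$ and onto the subgroup indicators, respectively.

**Condition 3.1** For a constant $\kappa\ge1$, all $k$ and all $i\in\mathcal G_k$,
$$X^{\rm T}(I-Q_W)X\succeq\kappa^{-1}X^{\rm T}X,\qquad \bar x_k^{\rm T}S^{-1}\bar x_k\le\kappa,\qquad x_i^{\rm T}S^{-1}x_i\le\kappa n_k.$$

**Condition 3.2** The errors $e_i$ are independent $N(0,\Sigma)$ vectors with $\Sigma\neq0$. We write
$$\sigma^2=\|\Sigma\|_2,\qquad r_n=\sqrt{\operatorname{tr}\Sigma}+\sigma\sqrt{2\log n}.$$

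**Condition 3.3** We have $n_{\min}\to\infty$, $\max_i x_i^{\rm T}S^{-1}x_i=o(n)$, and $\max_i|(B^0-B^*)^{\rm T}x_i|=o_P(r_n)$.

Without covariates, Conditions 3.1 and 3.3 reduce to $n_{\min}\to\infty$. For the least squares start, $X(B^0-B^*)=Q_XC^*+Q_XE$, and the leverage bound makes the second term negligible. The last requirement then says that the rows of $Q_XC^*$ are $o(r_n)$. This excludes strong confounding between covariates and memberships.

As an example, suppose that the covariates are i.i.d. Gaussian, independent of memberships and errors, and then centered. Their span is a uniformly distributed subspace orthogonal to the constant vector. Standard bounds for random projections give Conditions 3.1 and 3.3 for the least squares start, with probability tending to one, when
$$p=o(n),\qquad p+\log n=O(n_{\min}),\qquad D^2p(p+\log n)=o(nr_n^2).$$
Here $D^2$ is the mean squared distance of the $c_i^*$ from their average.

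### 3.2 Main results

The first theorem makes no distributional assumption.

**Theorem 3.1** For each $\epsilon\in(0,1)$ there are $\eta>0$ and $L<\infty$, depending only on $(\epsilon,\kappa,\gamma,\rho)$, with the following property. Suppose that Condition 3.1 holds, $n\ge1/\eta$, and for every $k$:

(a) $|\widehat\alpha_k-\widehat\alpha_l|\ge2R$ for all $l\ne k$;

(b) $|c_i^0-\widehat\alpha_k|\le(1-\epsilon)R$ and $|\widehat e_i|\le\eta n_kR$ for all $i\in\mathcal G_k$;

(c) $\displaystyle\sum_{l:\,|\widehat\alpha_l-\widehat\alpha_k|<3R}n_l^{-1}\,\#\{i\in\mathcal G_l:|c_i^0-\widehat\alpha_l|>\eta R\}\le\eta$.

Then the algorithm succeeds, $\delta_{ij}^m\to\widehat c_i-\widehat c_j$, and
$$\sum_{m\ge1}\|C^m-\widehat C\|_F^2\le Ln^2R^2.$$
Moreover, for all but at most $Ln$ iterations, $|c_i^m-c_j^m|\le R$ holds exactly for the pairs in the same subgroup.

Condition (c) asks that most subjects start near their own intercept. Conditions (a) and (b) let the others start almost halfway to another subgroup. The penalty may thus initially link subjects from different subgroups and ignore pairs from the same subgroup. The theorem shows that the algorithm repairs all such mistakes.

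The proof uses two kinds of energy. The first, attached to a subgroup, localizes the classical Douglas–Rachford energy [17]. Convexity is replaced by monotonicity at a single point, an idea familiar from variational inequalities [18], and the reference multiplier is the certificate used in convex clustering [19]. The second energy is attached to a single subject and is the new ingredient. It gives a bound for every subject at every iteration without losing a constant factor.

The loss enters the proof only through three inequalities. The result therefore extends to other fusion models, such as subject-specific slopes with well-conditioned repeated measurements.

**Corollary 3.1** Replace the least squares term in (2) and (3) by $\sum_iF_i(c_i)$, where the $F_i$ are twice continuously differentiable with $\kappa^{-1}I\preceq\nabla^2F_i\preceq\kappa I$. Put
$$c_i^0=\arg\min F_i,\qquad \widehat\alpha_k=\arg\min\sum_{i\in\mathcal G_k}F_i,\qquad \widehat e_i=-\nabla F_i(\widehat c_i).$$
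Then Theorem 3.1 holds with $B$ and Condition 3.1 omitted.

We now return to model (1).

**Theorem 3.2** Assume Conditions 3.1–3.3 and fix $\epsilon\in(0,1)$.

(a) Suppose that $\operatorname{tr}\Sigma=o(\sigma^2\log n)$ and $\min(q,\log K)=o(\log n)$. Both hold if $q=o(\log n)$. With probability tending to one, the conclusions of Theorem 3.1 hold simultaneously for all $\lambda$ such that
$$(1+\epsilon)\sigma\sqrt{2\log n}\le\gamma\lambda\le(1-\epsilon)b_n/2.\tag{5}$$

(b) For arbitrary $q$, $K$ and $\Sigma$, the same is true for $L_0r_n\le\gamma\lambda\le b_n/3$, where $L_0$ depends only on $(\kappa,\gamma,\rho)$.

In case (a), a separation exceeding $\sigma\sqrt{8\log n}$ by any fixed factor is enough. The lower end of (5) does not depend on $K$, the subgroup sizes or the intercepts. For the equicorrelated errors in the simulations of Ref. [5], $\operatorname{tr}\Sigma/\sigma^2$ is bounded, so case (a) applies to any number of responses when $K$ is fixed.

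**Remark 3.1** The constant is optimal in the worst case, by a standard argument [11–13]. Let $K=2$, let $\alpha_1-\alpha_2$ be a leading eigenvector of $\Sigma$, and draw the labels independently and uniformly. Even with all parameters known, the Bayes rule mislabels the subjects independently with probability $\Phi(-b_n/2\sigma)$, where $\Phi$ is the standard normal distribution function. A partition corresponds to two labelings. Hence any procedure finds it with probability at most $2\{1-\Phi(-b_n/2\sigma)\}^n$. This tends to zero if $b_n\le(1-\epsilon)\sigma\sqrt{8\log n}$.

**Remark 3.2** Theorem 3.2 is not a consequence of global optimization. Take $p=0$, $q=1$, two equal subgroups, $b_n\asymp\sigma\sqrt{\log n}$ and $\lambda$ as in (5). The objective (2) has order $n^2\sigma^2\log n$ at the oracle estimator, but only order $n\sigma^2\log n$ at the one-group fit.

With many effectively independent responses, the threshold changes.

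**Theorem 3.3** Assume Conditions 3.1–3.3 and $\sigma^2\log n=o(\operatorname{tr}\Sigma)$. Fix $\epsilon\in(0,1)$ and $\pi_0>0$.

(a) Suppose that $n_{\min}\ge\pi_0n$. With probability tending to one, the algorithm succeeds simultaneously for all $\lambda$ such that
$$(1+\epsilon)\sqrt{2\operatorname{tr}\Sigma}\le\gamma\lambda\le(1-\epsilon)b_n.\tag{6}$$
On the same event, for a constant $T$ and all $m\ge T$, $\delta_{ij}^m=0$ holds exactly for the pairs in the same subgroup.

(b) Suppose that $K\ge2$ and $b_n\le(1-\epsilon)\sqrt{2\operatorname{tr}\Sigma}$. With probability tending to one, there is no $\lambda>0$ for which the algorithm succeeds.

For $\Sigma=\sigma^2I$ and $q\gg\log n$, the algorithm thus needs $b_n^2\ge(2-o(1))q\sigma^2$. Without covariates and with proportions bounded below, semidefinite programming needs only $b_n^2$ of order $\sigma^2(\log n+\sqrt{q\log n/n})$ [13,14]. In this setting, fusion is optimal for $q\ll\log n$ and loses an unbounded factor for $q\gg\log n$.

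A single tuning rule attains both thresholds without knowledge of $\Sigma$ or $K$.

**Corollary 3.2** Assume Conditions 3.1–3.3 and $n_{\min}\ge\pi_0n$ for a known constant $\pi_0>0$. Let $\widehat r$ be the smallest radius such that each $c_i^0$ has at least $\pi_0n/2$ of the points $c_j^0$ within that radius. Fix $\epsilon>0$ and take $\gamma\lambda=(1+\epsilon)\widehat r$. The algorithm succeeds with probability tending to one in either of the following cases:

(a) $\operatorname{tr}\Sigma=o(\sigma^2\log n)$ and $b_n\ge(1+2\epsilon)\sigma\sqrt{8\log n}$;

(b) $\sigma^2\log n=o(\operatorname{tr}\Sigma)$ and $b_n\ge(1+2\epsilon)\sqrt{2\operatorname{tr}\Sigma}$.

Below the exact recovery threshold, a bounded number of iterations already attains the exponent of the Bayes error in Remark 3.1.

**Proposition 3.1** Assume Conditions 3.1 and 3.2, $K\ge2$, and $n_{\min}\ge\pi_0n$ for a constant $\pi_0>0$. Suppose that $\operatorname{tr}\Sigma=o(b_n^2)$ and $\max_i|(B^0-B^*)^{\rm T}x_i|=o_P(b_n)$, and take $\gamma\lambda=b_n/2$. For each $\epsilon\in(0,1)$ there is a constant $T$ such that, for every fixed $m\ge T$, with probability tending to one,
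$$\frac1n\#\{i:|c_i^m-c_i^*|>\epsilon b_n\}\le\exp\Big\{-(1-\epsilon)\frac{b_n^2}{8\sigma^2}\Big\}.$$

## 4 Conclusions

Under Conditions 3.1–3.3, we have identified the separation at which the fusion algorithm returns the oracle estimator, both for few responses and, with proportions bounded below, for many effectively independent responses. Above these thresholds, the suitably tuned estimator that is actually computed inherits the limiting distribution of the oracle estimator.

Several questions remain. When $\operatorname{tr}\Sigma\asymp\sigma^2\log n$, we determine only the order of the worst-case threshold. Proposition 3.1 concerns a fixed number of iterations and does not describe their limit. Warm starts, selection of $\lambda$ by BIC, and the least squares start under strong confounding are not covered.

## Appendix

### A.1 Preliminaries

The algorithm is equivariant under a common rescaling of $Y$, $B^0$ and $\lambda$. In the deterministic arguments we therefore take $R=1$. We write $L$ and $\theta$ for large and small positive constants, which may change from line to line. They depend only on $(\epsilon,\kappa,\gamma,\rho)$ and, in A.5–A.7, on $\pi_0$.

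**Thresholding.** Put $\ell=\lambda/\rho=1/(\gamma\rho)<1$. Solving (4) gives $u_{ij}^m=\Psi(\zeta_{ij}^m)$, where
$$\Psi(\zeta)=\min\Big\{|\zeta|,\ \ell,\ \frac{(1-|\zeta|)_+}{\gamma_0\rho-1}\Big\}\frac{\zeta}{|\zeta|},\qquad\Psi(0)=0.$$
The map $\Psi$ is Lipschitz with a dimension-free constant, and $\Psi(\zeta)=\xi\zeta$ for some $\xi\in[0,1]$. It is nonzero exactly when $0<|\zeta|<1$.

**Lemma A.1** For $t\in(0,1/2]$ there is $\theta_0=\theta_0(t,\gamma,\rho)\in(0,1)$ with the following property. Let $u=\Psi(\zeta)$, $\delta=\zeta-u$ and $|u^*|\le\theta_0$, and define
$$\Lambda(b)=|b-\delta|^2+2\langle\delta,u-u^*\rangle.$$
Then $\Lambda(b)\ge\theta_0(|b|^2+|\delta|^2)$ if $|b|\le1-t$, and $\Lambda(b)\ge-8|u^*||b|^2$ for every $b$.

*Proof.* Optimality in (4) gives $\langle\delta,u\rangle=|\delta|P_\lambda'(|\delta|)/\rho\ge0$.

If $|\delta|\le1-t/2$, then $P'_\lambda(|\delta|)$ is bounded below. For small $u^*$ this gives $\Lambda(b)\ge|b-\delta|^2+\theta|\delta|^2$.

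If $|\delta|>1-t/2$ and $|b|\le1-t$, then $|b|\le(1-t/2)|\delta|$ and $|\delta|\ge1/2$. Hence $\Lambda(b)\ge(t^2/4-4|u^*|)|\delta|^2$. These two cases prove the first claim.

Completing the square gives $\Lambda(b)\ge-|u^*|^2-2|u^*||b|$. This proves the second claim for $|b|\ge1/2$, and the first claim covers smaller $b$. ∎

**Error recursion.** Extend $\delta$, $u$ and $\zeta$ antisymmetrically to all pairs $(i,j)$. Define
$$u_{ij}^*=\frac{\widehat e_i-\widehat e_j}{\rho n_k}\quad(i,j\in\mathcal G_k),$$
and $u_{ij}^*=0$ for pairs in different subgroups, which we call *cross pairs*. Put
$$\mu=\frac1{n\rho},\quad d_{ij}=\widehat c_i-\widehat c_j,\quad z^m=C^m-\widehat C,\quad w^m=u^m-u^*,\quad g^m=(I-Q_X)z^m.$$
The objective in (3) vanishes at $(C^0,B^0)$ when $m=1$, so $C^1=C^0$.

The oracle residuals sum to zero in each subgroup, so $n^{-1}\sum_ju_{ij}^*=\mu\widehat e_i$. After profiling out $B$, the normal equations of (3) read
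$$\mu g_i^m+\frac1n\sum_j(c_i^m-c_j^m-\delta_{ij}^{m-1}+w_{ij}^{m-1})=0.$$
Summing over $i$ gives $\sum_ig_i^m=0$. Since $X$ is centered, $\sum_iz_i^m=0$. Together with (4), this yields for $m\ge1$
$$z_i^m-z_j^m+w_{ij}^{m-1}=\delta_{ij}^m-d_{ij}+w_{ij}^m,\tag{A1}$$
$$z_i^{m+1}+\mu g_i^{m+1}=z_i^m-\frac1n\sum_j(2w_{ij}^m-w_{ij}^{m-1}).\tag{A2}$$

**The loss.** When a subgroup $\mathcal G_k$ is fixed, $\operatorname{av}$ denotes an average over indices in $\mathcal G_k$. Write
$$\bar z_k=\operatorname{av}_iz_i,\qquad\tilde z_i=z_i-\bar z_k,\qquad s_k^2=\operatorname{av}_i|\tilde z_i|^2.$$
Also let $\langle z,g\rangle_n=n^{-1}\sum_i\langle z_i,g_i\rangle$ and $\|z\|_n^2=\langle z,z\rangle_n$. For $g=(I-Q_X)z$, Condition 3.1 gives
$$\langle z,g\rangle_n\ge0,\qquad\|z\|_n^2\le L\Big(\langle z,g\rangle_n+\sum_k\pi_ks_k^2\Big),\tag{A3}$$
$$-\langle z_i,g_i\rangle\le L\sqrt{n_k}\,|z_i|\,\|z\|_n\qquad(i\in\mathcal G_k),\tag{A4}$$
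$$-\operatorname{av}_i\langle z_i,g_i\rangle\le L\|z\|_n^2+L\sqrt{n_k}\,s_k\|z\|_n.\tag{A5}$$

To see (A3), note that $\|Q_XQ_W\|_2^2\le1-1/\kappa$. Hence
$$\|Q_Wz\|_n\le\sqrt\kappa\,\|(I-Q_X)Q_Wz\|_n\le\sqrt\kappa\,(\|g\|_n+\|z-Q_Wz\|_n).$$
Here $\|g\|_n^2=\langle z,g\rangle_n$ and $\|z-Q_Wz\|_n^2=\sum_k\pi_ks_k^2$.

For the other two bounds, put $h=Q_Xz$. By Cauchy–Schwarz, $|h_i|\le\sqrt{\kappa n_k}\|z\|_n$ and $|\bar h_k|\le\sqrt\kappa\|z\|_n$. This gives (A4). It also gives (A5), whose left side is at most $-|\bar z_k|^2+|\bar z_k||\bar h_k|+s_k\max_{i\in\mathcal G_k}|h_i|$.

We will also use the following consequence of (A3):
$$\|z\|_n\le\|z+\mu g\|_n.\tag{A6}$$

**The energies.** Define the subject energy and the subgroup energy by
$$V_i^m=\frac1n\sum_{j=1}^n|z_i^m+w_{ij}^{m-1}|^2,$$
$$H_k^m=|\bar z_k^m|^2+(1-\pi_k)(s_k^m)^2+\frac{\pi_k}2\operatorname{av}_{i,j}|z_i^m-z_j^m+w_{ij}^{m-1}|^2.$$
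Put $\chi_{ij}^m=z_i^m+w_{ij}^{m-1}-w_{ij}^m$. For a pair in the same subgroup, (A1) gives $\chi_{ij}^m=\delta_{ij}^m+z_j^m$, and we write $\Lambda_{ij}^m(b)=|b-\delta_{ij}^m|^2+2\langle\delta_{ij}^m,w_{ij}^m\rangle$.

**Lemma A.2** For $m\ge1$,
$$|z_i^{m+1}+\mu g_i^{m+1}|^2\le V_i^m-\frac4n\sum_j\langle\chi_{ij}^m,w_{ij}^m\rangle,\tag{A7}$$
$$V_i^{m+1}=V_i^m-\frac1n\sum_j\big\{|z_i^{m+1}-\chi_{ij}^m|^2+2\langle\chi_{ij}^m,w_{ij}^m\rangle\big\}-2\mu\langle z_i^{m+1},g_i^{m+1}\rangle,\tag{A8}$$
$$H_k^{m+1}\le H_k^m-\frac{\pi_k}2\operatorname{av}_{i,j}\Lambda_{ij}^m(z_i^{m+1}-z_j^{m+1})-2\operatorname{av}_i\langle z_i^{m+1},\mu g_i^{m+1}+\phi_i^m\rangle,\tag{A9}$$
where $\phi_i^m=n^{-1}\sum_{j\notin\mathcal G_k}(2w_{ij}^m-w_{ij}^{m-1})$.

*Proof.* The right side of (A2) equals $n^{-1}\sum_j(\chi_{ij}^m-w_{ij}^m)$, while $V_i^m=n^{-1}\sum_j|\chi_{ij}^m+w_{ij}^m|^2$. Jensen's inequality gives (A7).

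For any vectors $b,\chi,w$,
$$|b+w|^2-|\chi+w|^2=-|b-\chi|^2-2\langle\chi,w\rangle+2\langle b,b-\chi+w\rangle.\tag{A10}$$
Take $(b,\chi,w)=(z_i^{m+1},\chi_{ij}^m,w_{ij}^m)$ and average over all $j$. The average of $b-\chi+w$ is $-\mu g_i^{m+1}$, which proves (A8).

Next take $(b,\chi,w)=(z_i^{m+1}-z_j^{m+1},\delta_{ij}^m,w_{ij}^m)$ with $i,j\in\mathcal G_k$. Write $J_{ij}=b-\chi+w$, and let $\Delta$ denote the increment from $m$ to $m+1$. By (A1) and (A2),
$$\pi_k\operatorname{av}_jJ_{ij}=-(1-\pi_k)\Delta\tilde z_i-\Delta\bar z_k-\mu g_i^{m+1}-\phi_i^m.$$
Average (A10) over $i,j$ and multiply by $\pi_k/2$. Since $J$ is antisymmetric, the last term becomes $2\operatorname{av}_i\langle z_i^{m+1},\pi_k\operatorname{av}_jJ_{ij}\rangle$. Now apply $-2\langle a',a'-a\rangle\le|a|^2-|a'|^2$ to $\tilde z_i$ and to $\bar z_k$. This proves (A9). ∎

### A.2 Proof of Theorem 3.1

Put $t=\min(\epsilon,1-\ell)/4$ and $\beta=\sqrt\eta$. The constants $L$ and $\theta$ do not depend on $\eta$. We write $\omega$ for any bound that depends only on $(\eta,\epsilon,\kappa,\gamma,\rho)$ and tends to zero with $\eta$. We take $\eta$ small enough for the finitely many requirements below.

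By (b), $|u_{ij}^*|\le2\eta/\rho$. Thus Lemma A.1 applies, and $|w_{ij}^m|\le\ell+L\eta\le1$.

Call subject $i$ *exposed* at time $m$ if $|z_i^m|>t$, and let $f_k^m$ be the exposed fraction of $\mathcal G_k$. Write $l\sim k$ if $|\widehat\alpha_l-\widehat\alpha_k|<3$, and put
$$\tau_k^m=\sum_{l\sim k}\pi_lf_l^m,\qquad f_k^0=\tau_k^0=0.$$
We prove by induction on $N$ that, for all $i$, all $k$ and $1\le m\le N$,
$$|z_i^m|\le1-2t,\qquad H_k^m+\operatorname{av}_i|z_i^m|^2\le\beta,\qquad\sum_{r=1}^N\tau_k^r\le\beta.\tag{A11}$$
By (b) and (c), we have $|z_i^1|\le1-4t$, $H_k^1+\operatorname{av}_i|z_i^1|^2\le L\eta$ and $\tau_k^1\le\eta$. This settles $N=1$. Assume (A11) for some $N$. In particular, $f_k^m\le\beta/t^2$ for $m\le N$.

**Step 1: only exposed subjects interact across subgroups.** Fix a cross pair and let $\nu=d_{ij}/|d_{ij}|$. For $m\le N$,
$$\langle c_i^m-c_j^m,\nu\rangle\ge|d_{ij}|-|z_i^m|-|z_j^m|>0.$$
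Since $u_{ij}^m$ is a nonnegative multiple of $\zeta_{ij}^m$, induction on $m$ gives $\langle u_{ij}^m,\nu\rangle\ge0$. Hence
$$|\zeta_{ij}^m|\ge|d_{ij}|-|z_i^m|-|z_j^m|.$$
If $w_{ij}^m\ne0$, then $|\zeta_{ij}^m|<1$. This forces $|d_{ij}|<3$ and $|z_i^m|+|z_j^m|>1$, so both subjects are exposed.

Thus, for $i\in\mathcal G_k$ and $m\le N$, at most $n\tau_k^m$ indices $j\notin\mathcal G_k$ have $w_{ij}^m\ne0$. There are none if $i$ is not exposed.

**Step 2: one-step bounds.** Let $i\in\mathcal G_k$ and $m\le N$. We have $|\chi_{ij}^m|\le3$ for all $j$. For $j\in\mathcal G_k$ we have $|\delta_{ij}^m|\le4$ and $\langle\delta_{ij}^m,u_{ij}^m\rangle\ge0$, so
$$\langle\chi_{ij}^m,w_{ij}^m\rangle\ge-L\eta-|z_j^m|.$$
By Step 1 and (A11), the right side of (A7) is therefore at most $V_i^m+\omega\le5$.

It follows from (A6) that $\|z^{m+1}\|_n\le3$. Then (A4) gives
$$|z_i^{m+1}|\le|z_i^{m+1}+\mu g_i^{m+1}|+L\mu\sqrt n.$$
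Since $n\ge1/\eta$, we obtain
$$|z_i^{m+1}|^2\le V_i^m+\omega.\tag{A12}$$

Next, $\pi_k\operatorname{av}_{i,j}|w_{ij}^{m-1}|^2\le4H_k^m+4(s_k^m)^2\le4\beta$. Together with Step 1, this gives $\operatorname{av}_iV_i^m\le L\beta$. Averaging (A12) over each subgroup yields
$$\|z^{m+1}\|_n\le\omega,\qquad f_k^{m+1}\le\omega.\tag{A13}$$

**Step 3: the maximum principle.** Put $v_k=\ell\sqrt{\pi_k}+t/4$. We claim that, for a constant $\theta_1>0$, all $i\in\mathcal G_k$ and $m\le N+1$,
$$V_i^m\le\max\{v_k^2,\ V_i^1-\theta_1\pi_k(m-1)\}+6\sum_{r<m}\tau_k^r.\tag{A14}$$
The right side is at most $(1-3t)^2$, because $v_k\le1-15t/4$ and $(V_i^1)^{1/2}\le1-4t+L\eta$.

The claim is trivial for $m=1$. Suppose that it holds at some $m\le N$. Then (A12) gives
$$|z_i^{m+1}|\le1-2t.\tag{A15}$$
We bound the terms of (A8) as follows.

- For $j\in\mathcal G_k$, the expression in braces equals $\Lambda_{ij}^m(z_i^{m+1}-z_j^m)+2\langle z_j^m,w_{ij}^m\rangle$. The last term has average at least $-2\sqrt\beta$.
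- If $j\in\mathcal G_k$ is not exposed at time $m$, then $|z_i^{m+1}-z_j^m|\le1-t$. By Lemma A.1, the $\Lambda$ term is at least $\theta_0(|z_i^{m+1}|^2/2-|z_j^m|^2)$. For exposed $j$ it is at least $-L\eta$.
- By Step 1, the indices $j\notin\mathcal G_k$ increase the energy by at most $6\tau_k^m$.
- By (A4), (A13) and $\mu n_k=\pi_k/\rho$, the last term of (A8) is at most $\pi_k\omega$.

Consequently,
$$V_i^{m+1}\le V_i^m-\theta\pi_k|z_i^{m+1}|^2+\pi_k\omega+6\tau_k^m.$$
If $|z_i^{m+1}|\ge t/8$, this is at most $V_i^m-\theta_1\pi_k+6\tau_k^m$, with $\theta_1=\theta t^2/128$. Otherwise, the definition of $V_i^{m+1}$ and Step 1 give
$$(V_i^{m+1})^{1/2}\le t/8+(\ell+L\eta)\sqrt{\pi_k+\beta}\le v_k.$$
In both cases (A14) holds at $m+1$. Moreover, (A15) with $m=N$ is the first part of (A11) at time $N+1$.

Call a subgroup *small* if $\pi_k\le t^2/16$, and *large* otherwise. In a small subgroup, $v_k\le t/2$. By (A12) and (A14), up to time $N+1$:

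- a member with $|z_i^1|\le\eta$ is never exposed;
- no member is exposed after time $2+1/(\theta_1\pi_k)$.

Assumption (c) therefore gives
$$\sum_{l\sim k,\ l\text{ small}}\ \sum_{m\le N+1}\pi_lf_l^m\le L\eta.\tag{A16}$$

**Step 4: the subgroup energies.** Let $m\le N$. By (A13), at least half of $\mathcal G_k$ is not exposed at time $m+1$. For each such $j$, (A15) gives $|z_i^{m+1}-z_j^{m+1}|\le1-t$ for all $i\in\mathcal G_k$.

We have $\operatorname{av}_i|z_i-z_j|^2\ge s_k^2$ for every $j$, and $\operatorname{av}_{i,j}|z_i-z_j|^2=2s_k^2$. The two parts of Lemma A.1 thus give
$$\operatorname{av}_{i,j}\Lambda_{ij}^m(z_i^{m+1}-z_j^{m+1})\ge(\theta_0/2-L\eta)(s_k^{m+1})^2.$$
By Step 1, the total influence of the other subgroups is of second order:
$$\sum_{m\le N}\operatorname{av}_i|\phi_i^m|\le3\sum_{m\le N}f_k^m\tau_k^m\le L\beta^2=L\eta.$$
Summing (A9) over $m\le N$ yields
$$H_k^{N+1}+\theta\pi_k\sum_{m=2}^{N+1}(s_k^m)^2\le L\eta-2\mu\sum_{m=2}^{N+1}\operatorname{av}_i\langle z_i^m,g_i^m\rangle.\tag{A17}$$
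Multiply by $\pi_k$ and sum over $k$. Since $\pi_k\ge1/n=\rho\mu$, (A3) gives
$$\mu\sum_{m=2}^{N+1}\|z^m\|_n^2\le L\eta.\tag{A18}$$
By (A5) and $\mu\sqrt{n_k}=\sqrt{\mu\pi_k/\rho}$, with $\theta$ as in (A17),
$$-2\mu\operatorname{av}_i\langle z_i,g_i\rangle\le\tfrac12\theta\pi_ks_k^2+L\mu\|z\|_n^2.$$
Insert this in (A17) and use (A18). We obtain, for every $k$,
$$H_k^{N+1}+\pi_k\sum_{m\le N+1}(s_k^m)^2\le L\eta.\tag{A19}$$
Since $\operatorname{av}_i|z_i|^2\le H_k+\pi_ks_k^2$ and $L\eta\le\beta$, the second part of (A11) holds at time $N+1$.

For $m\le N+1$ we now have $|\bar z_k^m|\le\sqrt\beta\le t/2$, so $f_k^m\le4(s_k^m)^2/t^2$. By (A19), $\sum_{m\le N+1}\pi_kf_k^m\le L\eta$. There are at most $16/t^2$ large subgroups. Together with (A16), this gives $\sum_{m\le N+1}\tau_k^m\le L\eta\le\beta$ and completes the induction.

**Step 5: convergence.** Letting $N\to\infty$ in (A18) gives $\sum_m\|z^m\|_F^2\le Ln^2$. Hence $C^m\to\widehat C$, and $B^m=(X^{\rm T}X)^{-1}X^{\rm T}(Y-C^m)\to\widehat B$.

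For large $m$ nobody is exposed. By Step 1, cross pairs then have $u_{ij}^m=0$ and $\delta_{ij}^m=c_i^m-c_j^m$. By (A3), (A9) and Lemma A.1, the nonnegative quantity $\sum_k\pi_kH_k^m$ then decreases at each step by at least $\theta\sum_k\pi_k^2\operatorname{av}_{i,j}|\delta_{ij}^m|^2$. Thus $\delta_{ij}^m\to0$ within subgroups.

Finally, members of small subgroups are exposed only during the first $Ln$ iterations. An exposed member of a large subgroup forces $n_k(s_k^m)^2\ge t^2/4$, which by (A19) happens at most $Ln$ times. At every other iteration, distances within subgroups are at most $2t<1$, and distances across subgroups are at least $2-2t>1$. ∎

### A.3 Proof of Corollary 3.1

Let $a^m$ be the average row of $C^m-\widehat C$, and redefine
$$z_i^m=c_i^m-\widehat c_i-a^m,\qquad g_i^m=\nabla F_i(c_i^m)+\widehat e_i.$$
As before, $C^1=C^0$, $\sum_ig_i^m=0$, and (A1) and (A2) hold.

We can write $g_i=A_i(z_i+a)$ with $\kappa^{-1}I\preceq A_i\preceq\kappa I$. The identity $\sum_ig_i=0$ gives
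$$|a|\le\kappa^2\|z\|_n,\qquad \langle z,g\rangle_n=\frac1n\sum_i\langle z_i+a,g_i\rangle\ge\|z\|_n^2/\kappa.$$
It follows that
$$-\langle z_i,g_i\rangle\le-|z_i|^2/\kappa+\kappa^3|z_i|\,\|z\|_n.$$
These bounds imply (A3)–(A5), the only properties of the loss used in A.2.

By (b) and (c), $|a^1|\le2\eta$. Thus A.2 applies with $(\epsilon/2,3\eta)$ in place of $(\epsilon,\eta)$. The bound on $|a^m|$ transfers its conclusions to $C^m$. ∎

### A.4 Proof of Theorem 3.2

For $e\sim N(0,\Sigma)$ and $x>0$, Gaussian concentration gives
$$\mathbb P\{|e|>\sqrt{\operatorname{tr}\Sigma}+\sigma x\}\le e^{-x^2/2},\qquad\mathbb P\{|e|<\sqrt{\operatorname{tr}\Sigma}-\sigma(1+x)\}\le e^{-x^2/2}.\tag{A20}$$
In particular, $\max_i|e_i|\le(1+o_P(1))r_n$.

For a fixed vector $x$, the law of $(\widehat B-B^*)^{\rm T}x$ is $N(0,s\Sigma)$ with $s\le\kappa x^{\rm T}S^{-1}x/n$. Also,
$$\widehat\alpha_k-\alpha_k=\operatorname{av}_ie_i-(\widehat B-B^*)^{\rm T}\bar x_k.\tag{A21}$$
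Condition 3.3, (A20) and a union bound give
$$\max_k|\operatorname{av}_ie_i|+\max_k|\widehat\alpha_k-\alpha_k|+\max_i|\widehat e_i-e_i|+\max_i|z_i^1-e_i|=o_P(r_n).\tag{A22}$$
None of these quantities depends on $\lambda$.

*Part (b).* Take $\eta\le1/2$ from Theorem 3.1 with $\epsilon=1/2$, and put $L_0=2/\eta$. With probability tending to one, all $|z_i^1|$ and $|\widehat e_i|$ are at most $2r_n\le\eta R$, and the oracle intercepts are $2R$ apart. Theorem 3.1 applies.

*Part (a).* Here $r_n\sim\sigma\sqrt{2\log n}$, and we may assume that the interval (5) is nonempty. Take $\eta$ from Theorem 3.1 with $\epsilon/3$ in place of $\epsilon$. By (A22) and $n_{\min}\to\infty$, assumptions (a) and (b) hold throughout (5) with probability tending to one.

By (A22) again, with probability tending to one the sum in (c) is at most
$$T_k=\sum_{l:\,|\alpha_l-\alpha_k|\le2b_n}\frac1{n_l}\sum_{i\in\mathcal G_l}\mathbf 1\{|e_i|>\eta r_n/2\}$$
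for all $k$ and all $\lambda$ in (5). The intercepts are $b_n$-separated, so comparing volumes shows that the outer sum has at most $\min(K,5^q)=n^{o(1)}$ terms. By (A20), each indicator has mean at most $n^{-\eta^2/8}$ for large $n$. Hence $\mathbb ET_k\le n^{-\eta^2/9}$.

The summands are independent and lie in $[0,1/n_{\min}]$. Chernoff's inequality gives
$$\mathbb P(T_k>\eta)\le(e\,\mathbb ET_k/\eta)^{\eta n_{\min}}=o(1/n).$$
A union bound over $k$ establishes (c). ∎

### A.5 Proof of Theorem 3.3

We first study the motion of one subject toward a collapsed subgroup.

**Lemma A.3** Let $\pi\in[\pi_0,1]$, $t\in(0,1/2]$, $|a^1|\le1-t$ and $v^0=0$. In any dimension, define
$$v^m=\Psi(a^m+v^{m-1}),\qquad a^{m+1}=a^m-\pi(2v^m-v^{m-1}).\tag{A23}$$
Then $|a^m|\le|a^1|$ and $|a^m|+|v^m|\le Le^{-\theta m}|a^1|$, with constants depending only on $(t,\pi_0,\gamma,\rho)$.

*Proof.* Put $\delta^m=a^m+v^{m-1}-v^m$ and $V^m=(1-\pi)|a^m|^2+\pi|a^m+v^{m-1}|^2$. Then
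$$a^{m+1}=(1-\pi)a^m+\pi(\delta^m-v^m).$$
Since $\langle\delta^m,v^m\rangle\ge0$, Jensen's inequality gives $|a^{m+1}|^2\le V^m$. As in (A8), identity (A10) gives
$$V^m-V^{m+1}=(1-\pi)|a^{m+1}-a^m|^2+\pi\{|a^{m+1}-\delta^m|^2+2\langle\delta^m,v^m\rangle\}\ge0.$$
Thus $|a^{m+1}|\le|a^1|$. By Lemma A.1, the expression in braces is at least $\theta_0(|a^{m+1}|^2+|\delta^m|^2)$. We also have
$$\pi v^m=(1-\pi)(a^m-a^{m+1})+\pi(\delta^m-a^{m+1}).$$
Hence $V^m-V^{m+1}\ge\theta(|a^{m+1}|^2+|v^m|^2)\ge\theta V^{m+1}/2$, which gives geometric decay. ∎

Let $\nu_{kl}$ be the unit vector along $\alpha_k-\alpha_l$. By (A20), the normal tail bound and a union bound,
$$\max_{i\ne j}\big||e_i-e_j|-\sqrt{2\operatorname{tr}\Sigma}\big|+\max_{i,\,k\ne l}|\langle e_i,\nu_{kl}\rangle|=O_P(\sigma\sqrt{\log n})=o_P(\sqrt{\operatorname{tr}\Sigma}).\tag{A24}$$
We work on events of probability tending to one on which (A22) and (A24) hold with deterministic $o(\cdot)$ terms.

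*Part (a), initial phase.* Rescale so that $R=1$, and put $h=\sqrt{2\operatorname{tr}\Sigma}\le1/(1+\epsilon)$. All $o(1)$ terms below are uniform over subjects and over $\lambda$ in (6). We have $|z_i^1|\le1$ and
$$|z_i^1-z_j^1|=h+o(1)\ \ (i\ne j),\qquad\bar z_k^1=o(1),\qquad\langle z_i^1,\nu_{kl}\rangle=o(1),\qquad u_{ij}^*=o(1).$$

Let $(ha_k^m,hv_k^m)$ be the scalar solution of (A23) with $\pi=\pi_k$, started from $h$. By Lemma A.3, $|a_k^m|+|v_k^m|\le Le^{-\theta m}$. We claim that, for each fixed $m$ and all $i,j\in\mathcal G_k$,
$$z_i^m=a_k^mz_i^1+o(1),\qquad w_{ij}^{m-1}=v_k^{m-1}(z_i^1-z_j^1)+o(1),\tag{A25}$$
and that $w_{ij}^{m-1}=0$ for cross pairs.

This holds for $m=1$. Suppose that it holds at $m$. Within a subgroup, $z_i^1-z_j^1$ has length $h+o(1)$ for $i\ne j$. Since $\Psi$ is radial and Lipschitz, the formula for $w_{ij}^m$ follows. For $i\in\mathcal G_k$ and $j\in\mathcal G_l$ with $l\ne k$,
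$$\langle\zeta_{ij}^m,\nu_{kl}\rangle\ge(1-\epsilon)^{-1}-o(1)>1,$$
so $w_{ij}^m=0$.

By (A2) and (A6), $\|z^{m+1}\|_n=O(1)$. Therefore $\mu|g_i^{m+1}|\le\mu\sqrt n\,\|z^{m+1}\|_n=o(1)$. Now (A2) and $\bar z_k^1=o(1)$ give the formula for $z_i^{m+1}$, which proves the claim.

Thus, for any fixed $\beta>0$, there is a constant $T$ such that all $|z_i^T|$ and $|w_{ij}^{T-1}|$ are at most $\beta$ for large $n$.

*Part (a), linear phase.* Call iteration $m$ *regular* if $|\zeta_{ij}^m|\le\ell$ within subgroups and $|\zeta_{ij}^m|\ge1$ for cross pairs. At a regular iteration, $\delta_{ij}^m=0$ exactly within subgroups, and $w_{ij}^m=0$ for cross pairs.

Suppose that iterations $T,\dots,N$ are regular, where $N\ge T-1$. For these $m$, (A9) gives
$$\sum_k\pi_kH_k^{m+1}+\sum_k\pi_k^2(s_k^{m+1})^2+2\mu\langle z^{m+1},g^{m+1}\rangle_n\le\sum_k\pi_kH_k^m.\tag{A26}$$
The right side is at most $L\beta^2$. Since $\pi_k\ge\pi_0$, the quantities $|\bar z_k^{m+1}|$, $\|z^{m+1}\|_n$ and $\mu|g_i^{m+1}|$ are all at most $L\beta$.

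Put $U_i^m=\operatorname{av}_jw_{ij}^m$ for $i\in\mathcal G_k$. By (A1) and (A2),
$$\begin{pmatrix}\tilde z_i^{m+1}\\U_i^m\end{pmatrix}=\begin{pmatrix}1-2\pi_k&-\pi_k\\1&1\end{pmatrix}\begin{pmatrix}\tilde z_i^m\\U_i^{m-1}\end{pmatrix}+O(\beta).$$
The matrix has spectral radius $\sqrt{1-\pi_k}$, so its powers are summable uniformly over $\pi_k\in[\pi_0,1]$. Also, by (A1), $w_{ij}^m-U_i^m+U_j^m$ is unchanged by a regular iteration.

Hence $|z_i^{N+1}|+|w_{ij}^N|\le L\beta$, with $L$ independent of $N$ and $\beta$. For a sufficiently small fixed $\beta$ and large $n$, iteration $N+1$ is then regular. All iterations from $T$ onward are therefore regular. Summing (A26) and using (A3) gives $\sum_m\|z^m\|_n^2<\infty$, so the algorithm succeeds.

*Part (b).* Project $c_i^0-c_j^0$ onto the orthogonal complement of $c_i^*-c_j^*$. By (A22) and (A24),
$$\min_{i\ne j}|c_i^0-c_j^0|\ge(1-o(1))\sqrt{2\operatorname{tr}\Sigma}.\tag{A27}$$
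If $R\le(1-\epsilon/2)\sqrt{2\operatorname{tr}\Sigma}$, then $u^1=0$ and $\delta^1=\delta^0$. The algorithm stays forever at $C^0$, which has $n$ distinct rows, so it fails.

For larger $R$, some cross pair has $|d_{ij}|<R$. Almost surely, $d_{ij}\ne0$ for all cross pairs. Suppose, for a contradiction, that $z^m\to0$ as $m\to\infty$, and let
$$G_k^m=\sum_{i\in\mathcal G_k}\sum_{j\notin\mathcal G_k}u_{ij}^m.$$
Summing (A2) over $\mathcal G_k$ gives $2G_k^m-G_k^{m-1}\to0$, and hence $G_k^m\to0$. With $J_{ij}^m=\langle d_{ij},u_{ij}^m\rangle$, it follows that
$$\sum_{\text{cross pairs }i<j}J_{ij}^m=\sum_k\langle\widehat\alpha_k,G_k^m\rangle\to0.$$

Write $u_{ij}^m=\xi_{ij}^m\zeta_{ij}^m$ with $\xi_{ij}^m\in[0,1]$. As $m\to\infty$,
$$J_{ij}^m=\xi_{ij}^m\{J_{ij}^{m-1}+|d_{ij}|^2+o(1)\}.$$
For large $m$ this is at least $\min\{0,J_{ij}^{m-1}+|d_{ij}|^2/2\}$. Each $J_{ij}^m$ is therefore eventually nonnegative. Since their sum tends to zero, each tends to zero.

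The last display now forces $\xi_{ij}^m\to0$, so $u_{ij}^m\to0$. By continuity, $\Psi(d_{ij})=0$ for every cross pair. This contradicts the existence of a pair with $0<|d_{ij}|<R$. ∎

### A.6 Proof of Corollary 3.2

In case (a), $r_n\sim\sigma\sqrt{2\log n}$ and $\max_i|e_i|=(1+o_P(1))r_n$. The lower bound comes from the coordinate along a leading eigenvector of $\Sigma$.

By Markov's inequality and (A22), all but $o_P(n)$ of the points $c_j^0$ lie within $o(r_n)$ of their own intercept. Hence $\widehat r\le(1+o_P(1))r_n$. The subject with the largest error starts at distance at least $(1-o_P(1))r_n$ from every intercept. Hence also $\widehat r\ge(1-o_P(1))r_n$.

In case (b), (A22), (A24) and (A27) give $\widehat r=(1+o_P(1))\sqrt{2\operatorname{tr}\Sigma}$.

With probability tending to one, $\gamma\lambda$ therefore lies in (5) or (6), with a smaller value of $\epsilon$. Since $K\le1/\pi_0$ and both theorems hold simultaneously in $\lambda$, the result follows. ∎

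### A.7 Proof of Proposition 3.1

Rescale so that $R=1$ and $b_n=2$. Then $\operatorname{tr}\Sigma\to0$. By (A21), $\max_k|\widehat\alpha_k-\alpha_k|=o_P(1)$. Hence $\max_i|z_i^1-e_i|=o_P(1)$ and $\|z^1\|_n=o_P(1)$. Also,
$$\max_{i,j}|u_{ij}^*|\le\frac{2\|E\|_F}{\rho n_{\min}}=o_P(1).$$

With probability tending to one, $\Psi(d_{ij}+u_{ij}^*)=u_{ij}^*$ for all pairs, and so
$$|w_{ij}^m|\le L(|z_i^m|+|z_j^m|+|w_{ij}^{m-1}|).$$
Take mean squares and use (A2) and (A6). By induction, $\|z^m\|_n=o_P(1)$ for each fixed $m$, and thus $\max_i\mu|g_i^m|=o_P(1)$.

Now let $i\in\mathcal G_k$ satisfy $|e_i|\le1-\epsilon/4$. Let $(a^m,v^m)$ solve (A23) with $\pi=\pi_k$ and $a^1=z_i^1$. With probability tending to one, Lemma A.3 applies to all such subjects with $t=\epsilon/8$, and $\Psi(d_{ij}+a^m)=0$ for every $j\notin\mathcal G_k$. The discrepancies $D_{ij}^m=|u_{ij}^m-v^m\mathbf 1\{j\in\mathcal G_k\}|$ then satisfy
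$$D_{ij}^m\le L(|z_i^m-a^m|+|z_j^m|+D_{ij}^{m-1}).$$
Average over all $j$ and use (A2). By induction, $z_i^m=a^m+o_P(1)$ for each fixed $m$, uniformly over these subjects.

Choose $T$ so that $Le^{-\theta T}\le\epsilon$ in Lemma A.3. For fixed $m\ge T$, all these subjects satisfy $|c_i^m-c_i^*|\le2\epsilon=\epsilon b_n$ with probability tending to one.

By (A20), the expected fraction of remaining subjects is at most
$$\exp\{-(1-\epsilon/4-o(1))^2b_n^2/(8\sigma^2)\}.$$
Since $(1-\epsilon/4)^2>1-\epsilon/2$ and $b_n/\sigma\to\infty$, Markov's inequality completes the proof. ∎
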